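# The Price of Dependence in Low Frequency Lévy Copula Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a driftless subordinator in dimension $d\ge2$, observed at the times $1,\dots,n$. Suppose that its marginal Lévy densities are at most $\alpha/x+O(1)$ near the origin, as for Gamma processes with shape parameter $\alpha$. Nothing is assumed about the Lévy copula. We prove that the minimax rate for estimating the Lévy copula, uniformly on compact sets away from zero, is
$$n^{-1/\rho},\qquad \rho=\max\{2,\;1+d\alpha,\;2+d(2\alpha-1)\},$$
up to a power of $\log n$. The lower bound holds even if the margins are known.

For margins with activities $\alpha_1,\dots,\alpha_d$, the rate $n^{-1/2}$ is attainable up to logarithms if and only if $\max_j\alpha_j\le1/2$ and $\sum_j\alpha_j\le1$. The first threshold is known from dimension one. The second is new, and it shows that for $d\ge3$ the dependence can be polynomially harder to estimate than every margin. The estimator is built from a pointwise identity between the Stein operators of two Lévy measures and from an online learning argument.

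**Keywords:** Lévy copula, subordinator, low frequency data, minimax rate, phase transition, Stein operator

**MSC 2020 Classification:** 60G51, 62G20, 62H05, 62C20

## 1 Introduction

A Lévy process that is recorded once per unit of time does not show its individual jumps. We ask how accurately the dependence between the jumps of its coordinates can nevertheless be recovered. Throughout, $(X_t)_{t\ge0}$ is a Lévy process in $\mathbb R^d$, $d\ge2$, which is the sum of its jumps, and all jumps lie in $\mathbb R_+^d=[0,\infty)^d$. Its Lévy measure is $\nu$. The data are the independent increments $Z_i=X_i-X_{i-1}$, $i=1,\dots,n$, with common law $P_\nu$.

### 1.1 Lévy copulas and their estimation

For $t\in(0,\infty)^d$ define the tail integrals
$$U(t)=\nu(x_j\ge t_j\text{ for all }j),\qquad U_j(t_j)=\nu(x_j\ge t_j).$$
The Lévy copula $\mathfrak C$ of Kallsen and Tankov [9] is determined on the range of the marginal tail integrals by
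$$U(t)=\mathfrak C\big(U_1(t_1),\dots,U_d(t_d)\big).\tag{1.1}$$
Any positive Lévy copula can be combined with any margins [9, Theorem 3.6]. The resulting $\nu$ may well be singular, as it is under independence and under complete dependence.

Bücher and Vetter [3] estimate Lévy copulas from high frequency data. The low frequency problem was taken up by Palmes [13]. For $d=2$, under a Fourier decay condition on $\nu$, he obtains the rate $(\log\log n)^9/\sqrt{\log n}$ when a Brownian part is allowed. For the copula of the jumps of a compound Poisson process he obtains $(\log n)^{10}/\sqrt n$. He regards both rates as optimal because they agree, up to the factors in the numerators, with the one-dimensional rates of Neumann and Reiß [11]. This raises the question studied here: *is the dependence of the jumps really no harder to estimate than their margins?*

We answer it in the polynomial range between these two extremes, where the boundary of root-$n$ estimation lies. In dimension one, Nickl and Reiß [12] prove a Donsker theorem for the tail integral, following the work of Buchmann and Grübel [4] on decompounding. Their theorem covers Gamma processes with $\alpha<1/2$, and they point out that the rate $n^{-1/2}$ is impossible for $\alpha>1/2$. Efficiency is due to Trabs [15]. The same threshold occurs in the deconvolution of distribution functions [6].

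The closest multivariate work is that of Steffen [14]. He proves polynomial upper bounds for Hölder continuous Lévy densities and, for independent blocks with Lévy densities, for integrals of smooth test functions. Neither result covers tail integrals under an arbitrary Lévy copula.

### 1.2 Results and organization

Let $\mathcal G$ be the class of all Lévy measures with the Gamma margins $\alpha e^{-x}dx/x$. Let $\mathcal M_{a,b}\supset\mathcal G$ be the class of Assumptions 2.1, in which the margins are unknown and essentially only bounded above. Put
$$\rho=\max\{2,\;1+d\alpha,\;2+d(2\alpha-1)\}.\tag{1.2}$$
Our main result, Theorems 3.6 and 4.1, is that for all $d\ge2$, $\alpha>0$ and $0<a<b<\infty$,
$$c\,n^{-1/\rho}\le\inf_{\widehat{\mathfrak C}}\sup_{\nu\in\mathcal G}\mathbb E_\nu\|\widehat{\mathfrak C}-\mathfrak C\|\le\inf_{\widehat{\mathfrak C}}\sup_{\nu\in\mathcal M_{a,b}}\mathbb E_\nu\|\widehat{\mathfrak C}-\mathfrak C\|\le(\log n)^Cn^{-1/\rho}\tag{1.3}$$
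for large $n$, where $\|\cdot\|$ is the supremum norm on $[a,b]^d$. Thus there are three regimes.

| Activity | Minimax rate, up to logarithms |
|---|---|
| $\alpha\le 1/d$ | $n^{-1/2}$ |
| $1/d\le\alpha\le1-1/d$ | $n^{-1/(1+d\alpha)}$ |
| $\alpha\ge1-1/d$ | $n^{-1/(2+d(2\alpha-1))}$ |

For $d=2$ the middle regime is a single point. For $d\ge3$ and $1/d<\alpha<1/2$, every Gamma margin satisfies the Donsker theorem of [12], but no estimator of the Lévy copula attains the rate $n^{-1/2}$ uniformly over $\mathcal G$. A change of the sampling step multiplies $\alpha$ by the step length. So the sampling frequency needed for the parametric rate grows linearly with the dimension.

The middle exponent has a simple explanation. The margins allow $\nu$ to put mass of order $h$ on a cube of side $h$. A jump from this cube is visible at resolution $h$ if no coordinate makes another jump larger than $h$ in the same time step. This can have probability as small as $h^{d\alpha}$, which suggests the condition $nh^{1+d\alpha}\ge1$.

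The upper bound is the harder half. Both the size of the deconvolution filter and the concentration of $P_\nu$ depend polynomially on the unknown copula. In *Section 2* we bound them in terms of the intensities of jumps that are large in exactly $k$ coordinates. The product of the two bounds turns out to be controlled by the margins alone.

There is a second obstacle. For independent Gamma coordinates, the characteristic function has size $n^{-d\alpha/\rho}$ at the relevant frequencies $|u_j|\asymp n^{1/\rho}$. If $d\ge3$ and $\alpha>1/d$, this is much smaller than $n^{-1/2}$. Hence the linearization of the empirical characteristic function used in [12, 13, 14] is not available. In *Section 3* we instead test convex sets of Lévy measures against each other, and we deconvolve only by candidate laws.

*Section 4* contains the lower bound, and *Section 5* treats unequal activities. Two standard inequalities are collected in the appendix.

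Several tools are borrowed. The Stein operator of an infinitely divisible law is classical [1, 2]. Estimation of a functional through tests goes back to Donoho and Liu [7], and the regret bound for entropic regularization is standard [5]. Our estimator uses the constants of the class and is not meant as a practical algorithm. We do not determine the exact power of the logarithm.

### 1.3 Notations

We write $[d]=\{1,\dots,d\}$, $\mathbf 1=(1,\dots,1)$, $|x|=\sum_j|x_j|$, $x_J=\prod_{j\in J}x_j$ and $e_z(x)=e^{-\sum_jz_jx_j}$. For $\Re z_j\ge0$, $j\in[d]$, put
$$\psi_\nu(z)=\int(1-e_z)\,d\nu,\qquad\varphi_\nu(z)=\mathbb E_\nu e_z(Z_1)=e^{-\psi_\nu(z)}.$$
For a measure $\gamma$, $\|\gamma\|$ is its total variation, $\check\gamma$ its reflection, and $\exp^*(\gamma)=\sum_{k\ge0}\gamma^{*k}/k!$. If $H(x)=\int\widehat H(u)e^{-i\langle u,x\rangle}du$, the support of $\widehat H$ is called the spectrum of $H$.

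We take $n$ large and set $\ell=\log n$. Constants $c,C>0$ depend only on $d,\alpha,L,a,b$ and may change from line to line. We write
$$A\lesssim B\iff A\le CB,\qquad A\preceq B\iff A\le \ell^CB.$$
All notions defined through $\preceq$ are understood with such uniform constants.

## 2 Preliminary estimates

### 2.1 The assumptions

**Assumptions 2.1.** Fix $\alpha>0$, $L\ge1$ and $0<a<b<\infty$. For every $j\in[d]$:

1. $U_j(x)=\int_x^\infty k_j(y)\,dy/y$ with $0\le k_j(y)\le\min\{\alpha+Ly,L\}$, and $U_j(1)\le L$.
2. $U_j(1/L)\ge b$ and $U_j(L)\le a$.

Let $\mathcal M$ be the set of Lévy measures on $\mathbb R^d_+\setminus\{0\}$ that satisfy 1, and let $\mathcal M_{a,b}$ be the set of those that satisfy 1 and 2.

**Remark 2.2.** The assumptions concern only the margins and require no moments. Condition 2 is used only in Section 3.3. The class $\mathcal M$ is convex, and it is preserved if some coordinates of $X$ are replaced by zero. We take $L$ so large that $\mathcal G\subset\mathcal M_{a,b}$.

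For $\nu\in\mathcal M$, $0<x\le1$, $x\le x'\le\infty$ and $s>0$ we have
$$U_j(x)-U_j(x')\le\alpha\log\frac{x'\wedge1}{x}+2L,\qquad\int y_je^{-sy_j}\nu(dy)\le\frac Ls.\tag{2.1}$$
Since $Z_1$ is the sum of the points of a Poisson process with intensity $\nu$, the Mecke formula [10, Theorem 4.1] and its iterates give
$$x_jP_\nu=(y_j\nu)*P_\nu,\qquad x_IP_\nu=c_I^+(\nu)*P_\nu.\tag{2.2}$$
Here
$$c_I^\pm(\nu)=\sum_{\{J_1,\dots,J_k\}}(\pm1)^k\,(y_{J_1}\nu)*\dots*(y_{J_k}\nu),$$
the sum runs over the partitions of $I\subset[d]$, and $c^\pm_\emptyset$ is the unit mass at the origin.

Let $\delta$ be the largest power of $1/2$ not exceeding $n^{-1/\rho}$, and let $\mathcal H=\{1,\frac12,\frac14,\dots,\delta\}^d$. For $h\in\mathcal H$ put $v_h=\prod_jh_j$. An *$h$-cell* is a translate of $\prod_j[-h_j,h_j]$.

Put $y^h=(y_j1_{\{y_j>h_j\}})_j$, and let $\sigma$ be the image of $\nu$ under $y\mapsto y^h$, with the origin removed. Let $\sigma_k$ be its restriction to the points with exactly $k$ nonzero coordinates, and let $\sigma_{k,j}$ be the $j$-th marginal of $\sigma_k$ on $(h_j,\infty)$. Set $\Lambda_k=\|\sigma_k\|$ and $\Lambda=\sum_k\Lambda_k$. Then
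$$\sum_kk\Lambda_k=\sum_jU_j(h_j)\le\alpha\log(1/v_h)+C.\tag{2.3}$$
Moreover $|e_z(y)-e_z(y^h)|\le\sum_j|z_j|y_j1_{\{y_j\le h_j\}}$, so
$$\psi_\nu(z)=\Lambda-\int e_z\,d\sigma+O(1)\qquad\text{if }\Re z_j\ge0,\ |z_j|\le4/h_j\text{ for all }j.\tag{2.4}$$

### 2.2 Deconvolution and concentration

Define
$$q=1\wedge\frac1{2\alpha},\qquad p_1=1\wedge\frac{d-1}{d\alpha},\qquad p_2=2(p_1-q).$$
Then $q\le p_1\le2q$, $0\le p_2\le1$ and $\alpha p_2\le1-2/d$. For $h\in\mathcal H$ put $R_j=h_{j+1}/\delta$, where $h_{d+1}=h_1$, and
$$D_\nu(h)=e^{2\Lambda+2(1-q)(\Lambda-\Lambda_1)}\Big(\frac{v_h}{\delta^d}\Big)^{(2\alpha-1)_+},\qquad Q_\nu(h)=v_h^{1/d}e^{-p_1\Lambda_1-p_2\Lambda_2}.$$
The first quantity bounds the deconvolution filter once a few frequency bands have been removed.

**Lemma 2.3.** *Let $\nu\in\mathcal M$ and $h\in\mathcal H$. There are symmetric sets $\mathcal N_j\subset\mathbb R$, $j\in[d]$, with the following properties.*

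1. *$\mathcal N_j$ is a union of $\preceq1$ intervals of total length $\preceq1/(R_jh_j)$. It is empty if $h_j=1$.*
2. *Put $G_j=[-1/h_j,1/h_j]\setminus\mathcal N_j$. For $\lambda\in\prod_j[1,1/h_j]$ and $G(\lambda)=\{u:\operatorname{dist}(u_j,G_j)\le2\lambda_j\text{ for all }j\}$,*
$$v_h\int_{G(\lambda)}|\varphi_\nu(\lambda+iu)|^{-2}du\preceq D_\nu(h).$$

*Proof.* **Step 1.** We construct $\mathcal N_j$. For every power $r$ of $1/2$ with $R_jh_j\le r\le1/2$, put $\Phi_r(u)=\int_{(r,2r]}e^{-iux}\sigma_{1,j}(dx)$. The density of $\sigma_{1,j}$ is at most $L/x$. Hence $|\Phi_r'|\le Lr$ and $\int|\Phi_r|^2\le2\pi L^2/r$.

Divide $\mathbb R$ into intervals of length $1/(2Lr\ell)$, and mark those that contain a point with $|\Phi_r|>1/\ell$. On a marked interval $|\Phi_r|\ge1/(2\ell)$. So the marked intervals have total length $\lesssim\ell^2/r$, and there are $\lesssim\ell^3$ of them. Let $\mathcal N_j$ be the union, over all $r$, of the marked intervals and their reflections. This gives 1.

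**Step 2.** Let $u\in G(\lambda)$ and $z=\lambda+iu$. Choose $w\in G_j$ with $|u_j-w|\le3\lambda_j$. On $(r,2r]$ the function $e^{-(z_j-iw)x}$ differs from its value at $r$ by at most $4\lambda_jre^{-\lambda_jr}$. Thus
$$\Big|\int_{(r,2r]}e^{-z_jx}\sigma_{1,j}(dx)\Big|\le\frac1\ell+4L\lambda_jre^{-\lambda_jr}.$$
Summing over $r$ and using $U_j(1)\le L$, we get $\int_{x>R_jh_j}e^{-z_jx}\sigma_{1,j}(dx)=O(1)$.

Remove these parts of the $d$ axes from $\sigma$, multiply the rest by $e_\lambda$, and call the result $\sigma'$. By (2.1) and $\prod_jR_j=v_h/\delta^d$,
$$\|\sigma'\|\le\Lambda-\Lambda_1+\alpha\log(v_h/\delta^d)+C.$$
Put $\tau=q(\sigma'+\check\sigma')$ and $\widehat\tau(u)=\int\cos\langle u,y\rangle\,\tau(dy)$. Since $2(1-q)\alpha=(2\alpha-1)_+$, (2.4) yields
$$|\varphi_\nu(z)|^{-2}\lesssim e^{2\Lambda+2(1-q)\|\sigma'\|}e^{-\widehat\tau(u)}\lesssim D_\nu(h)\,e^{-\widehat\tau(u)}.$$

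**Step 3.** The Fourier transform of $\Pi(x)=\prod_j(1-|x_j|/h_j)_+$ is nonnegative, and it is $\gtrsim v_h$ on $\prod_j[-3/h_j,3/h_j]\supset G(\lambda)$. Therefore
$$v_h\int_{G(\lambda)}e^{-\widehat\tau}\,du\lesssim\sum_k\frac{(-1)^k}{k!}\int\Pi\,d\tau^{*k}\le\exp^*(\tau)\Big(\prod_j[-h_j,h_j]\Big).$$
Write $\tau=\sum_j\tau^{(j)}$, where $\tau^{(j)}$ is carried by the points whose first nonzero coordinate is the $j$-th. Let $\tau_j$ be the $j$-th marginal of $\tau^{(j)}$. Integrate the convolution factors $\exp^*(\tau^{(j)})$ in the order $j=d,\dots,1$. The $j$-th factor does not move the coordinates $1,\dots,j-1$, so the right-hand side is at most
$$\prod_j\sup_{x\in\mathbb R}\exp^*(\tau_j)([x-h_j,x+h_j]).$$

The measure $\tau_j$ lives on $\{|x|>h_j\}$ and has density at most $L/|x|$. As $2q\alpha\le1$, we have $e^{\tau_j([-r,r])}\lesssim(r\wedge1)/h_j$ for $r\ge h_j$. In $\tau_j^{*k}$, single out the summand of largest modulus, for which there are $k$ choices. Split according to the shell $r<|x|\le2r$ that contains it, and integrate it first. This gives
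$$\exp^*(\tau_j)([x-h_j,x+h_j])\le1+\sum_{r\in\{h_j,2h_j,4h_j,\dots\}}\frac{2Lh_j}r\,e^{\tau_j([-2r,2r])}\lesssim\ell.\qquad\square$$

For $h\in\mathcal H$ and $J\subset[d]$, call a signed measure $\gamma$ on $\mathbb R^d$ *$J$-spread* if
$$\|\gamma\|\preceq1,\qquad\sup_s|\gamma|(s\le x_j\le s+h_j)\preceq h_j\quad\text{for }j\in J.$$
We use three facts without further comment:

- The condition on the coordinate $j$ follows from $\|\gamma\|\preceq1$ if $h_j=1$.
- The convolution of a $J$-spread and a $J'$-spread measure is $(J\cup J')$-spread.
- For $\nu\in\mathcal M$ and $J\ne\emptyset$, the measures $e^{-|y|}y_J\nu$ and $e^{-|y|}c_J^\pm(\nu)$ are $J$-spread.

**Lemma 2.4.** *If $\nu\in\mathcal M$ and $\gamma\ge0$ is $[d]$-spread, then $(\gamma*P_\nu)(B)\preceq Q_\nu(h)$ for every $h$-cell $B$.*

*Proof.* **Step 1.** For $k=1,2$, keep a jump $y$ with probability $p_k$ if $y^h$ has exactly $k$ nonzero coordinates. The sum of all remaining jumps is independent of the kept ones, and we absorb its law into $\gamma$. The kept jumps add up to $Y^{(1)}+Y^{(2)}+Y'$, where $Y^{(k)}$ is compound Poisson with Lévy measure $p_k\sigma_k$. The term $Y'_j$ is a sum of $j$-th coordinates not exceeding $h_j$, so $\mathbb Ee^{Y_j'/h_j}\le e^{2L}$.

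Thus $Y_j'\le\ell h_j$ for all $j$, except with probability $O(1/n)$. By (2.3), $Q_\nu(h)\gtrsim\delta^{1+d\alpha}\gtrsim1/n$. Replacing $B$ by $\preceq1$ cells, we may therefore drop $Y'$.

The coordinates of $Y^{(1)}$ are independent. The vector $Y^{(2)}$ is a sum of independent vectors, one for each pair of coordinates. Put $f_j(x)=P(|Y_j^{(1)}-x|\le h_j)$. For the cell $B_x$ with center $x$, Finner's inequality (Lemma A.1) gives
$$P(Y^{(1)}+Y^{(2)}\in B_x)=\mathbb E\prod_jf_j(x_j-Y_j^{(2)})\le\prod_j\big(\mathbb Ef_j(x_j-Y^{(2)}_j)^2\big)^{1/2}.\tag{2.5}$$

**Step 2.** Fix $j$. Write $\langle x\rangle_j=1+|x|/h_j$ and $s_k(x)=\sigma_{k,j}((0,x])$. The law of $Y_j^{(k)}$ has the atom $e^{-p_ks_k(\infty)}$ at zero. By (2.2) its remaining part has a density on $(h_j,\infty)$, which is bounded by
$$\frac Lx\,P(Y_j^{(k)}\le x)\le\frac Lx\,e^{-p_ks_k(\infty)+p_ks_k(x)}.$$
Hence $f_j$ vanishes on $(-\infty,-h_j)$, and elsewhere
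$$f_j(x)^2\lesssim\langle x\rangle_j^{-2}e^{-2p_1s_1(\infty)+2p_1s_1(x+h_j)}\lesssim\langle x\rangle_j^{-1}e^{-2p_1s_1(\infty)+p_2s_1(x+h_j)}.$$
Here we used $2p_1=2q+p_2$ and $e^{2qs_1(x+h_j)}\lesssim\langle x\rangle_j$. By (2.1), $(s_1+s_2)(x+h_j)\le\alpha\log\langle x\rangle_j+C$. Consequently
$$\begin{aligned}\mathbb Ef_j(x-Y_j^{(2)})^2&\lesssim e^{-2p_1s_1(\infty)-p_2s_2(\infty)}\langle x\rangle_j^{\alpha p_2}\Big(\frac1{\langle x\rangle_j}+\int_{h_j}^{|x|+h_j}\frac{dy}{y\langle x-y\rangle_j}\Big)\\&\lesssim e^{-2p_1s_1(\infty)-p_2s_2(\infty)}\langle x\rangle_j^{\alpha p_2-1}\log(e\langle x\rangle_j).\end{aligned}\tag{2.6}$$

**Step 3.** We have $\sum_j\|\sigma_{k,j}\|=k\Lambda_k$ and $\alpha p_2-1\le-2/d$. So (2.5) is at most
$$Ce^{-p_1\Lambda_1-p_2\Lambda_2}\prod_j\langle x_j\rangle_j^{-1/d}\log^{1/2}(e\langle x_j\rangle_j).$$
This has to be integrated against a translate $\gamma'$ of $\check\gamma$. Splitting $[-1,1]$ into intervals of length $h_j$, and using the total mass outside $[-1,1]$, we find
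$$\int\langle x_j\rangle_j^{-1}\log^{C}(e\langle x_j\rangle_j)\,\gamma'(dx)\preceq h_j.$$
Hölder's inequality with $d$ equal exponents finishes the proof. $\square$

Let $\mathbb L=\{0,1,2,4,\dots,1/\delta\}^d$. Call $K\subset\mathcal M$ *narrow* if it is convex and $|\psi_\nu(\lambda)-\psi_{\nu'}(\lambda)|\le4$ for all $\nu,\nu'\in K$ and $\lambda\in\mathbb L$. In the next lemma the copula drops out and the exponent $\rho$ appears.

**Lemma 2.5.** *Let $K$ be narrow, $\nu,\nu'\in K$ and $h\in\mathcal H$. Then:*

1. *$D_{\nu'}(h)Q_\nu(h)\lesssim n\delta^2$ and $D_{\nu'}(h)^{1/2}\lesssim n\delta$.*
2. *$\varphi_\nu(\lambda)\lesssim\varphi_{\nu'}(\lambda)$ for $\lambda\in[1,1/\delta]^d$.*
3. *For every $\nu\in\mathcal M$, $0<s\le1$ and $\lambda\in[0,1/s]^d$, we have $\varphi_\nu(\lambda)\gtrsim s^{\rho-1}$.*

*Proof.* For $J\subset[d]$ let $\lambda=(h_j^{-1}1_{\{j\in J\}})_j\in\mathbb L$ and $O_J=\{y:y_j>h_j\text{ for some }j\in J\}$. Then
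$$|1-e_\lambda(y)-1_{O_J}(y)|\le e\sum_{j\in J}\frac{y_j}{h_j}e^{-y_j/h_j},$$
so $\psi_\nu(\lambda)=\nu(O_J)+O(1)$. Now $\Lambda=\nu(O_{[d]})$ and $\Lambda_1=\sum_j(\Lambda-\nu(O_{[d]\setminus\{j\}}))$. Both therefore vary by $O(1)$ on $K$, and it suffices to prove 1 for $\nu'=\nu$.

In the exponent of $D_\nu Q_\nu$, the coefficient of $\Lambda_1$ is $2-p_1$. That of $\Lambda_2$ is $4-2q-p_2=2(2-p_1)$. That of $\Lambda_k$, $k\ge3$, is $4-2q\le4-p_1\le3(2-p_1)$. By (2.3),
$$D_\nu Q_\nu\lesssim v_h^{-\theta}(v_h/\delta^d)^{(2\alpha-1)_+},\qquad\theta=(2-p_1)\alpha-\frac1d=\max\Big\{\alpha-\frac1d,\,2\alpha-1\Big\}.$$
Since $\delta^d\le v_h\le1$, this is at most $\delta^{-d\theta_+}=\delta^{2-\rho}\lesssim n\delta^2$. Likewise $D_\nu^{1/2}\le e^{\sum_kk\Lambda_k}(v_h/\delta^d)^\alpha\lesssim\delta^{-d\alpha}\lesssim n\delta$.

Claim 2 follows from $|\partial_j\psi_\nu(\lambda)|\le L/\lambda_j$. For 3, note that $\psi_\nu(\lambda)\le\sum_j(U_j(s)+L)\le d\alpha\log(1/s)+C$ and $d\alpha\le\rho-1$. $\square$

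## 3 Estimation of an arbitrary Lévy copula

### 3.1 An identity that separates two Lévy measures

For an exponentially decaying function $g$ on $\mathbb R_+^d$, define
$$A_\nu^jg(x)=x_jg(x)-\int y_j\,g(x+y)\,\nu(dy).$$
For a vector $g=(g_1,\dots,g_d)$ put $A_\nu g=\sum_jA^j_\nu g_j$. By (2.2), $\mathbb E_\nu A_\nu g(Z_1)=0$. Given two well separated measures $\nu_0,\nu_1$, we shall find $g^0,g^1$ of small variance such that $A_{\nu_0}g^0+A_{\nu_1}g^1$ is positive at every point.

Fix a narrow set $K$, and put
$$\|g\|_j^2=\sup_{\nu,\nu'\in K}\int e^{|x|/2}g(x)^2\,\big((y_j\nu')*P_\nu\big)(dx),\qquad N_j(g)=\frac{\|g\|_j}{\sqrt n\,\delta}+\sup_{x\in\mathbb R_+^d}\frac{e^{3|x|/4}|g(x)|}{n\delta}.$$
Each $N_j$ is a norm that is monotone in $|g|$. Call a real vector $g$ *admissible* if $N_j(g_j)\preceq1$ and $|\nabla g_j(x)|\le n^Ce^{-3|x|/4}$ for all $j$.

In this subsection fix $\nu_1\in K$ and $h\in\mathcal H$, and take the sets $G_j$ of Lemma 2.3 for $\nu_1$. Write $A^j=A^j_{\nu_1}$, $A^I=\prod_{j\in I}A^j$ and $\mathcal E_z=e_z/\varphi_{\nu_1}(z)$. Differentiation shows that $A^j\mathcal E_z=-\partial_{z_j}\mathcal E_z$. By the Leibniz rule,
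$$A^I\mathcal E_z=\prod_{j\in I}(-\partial_{z_j})\,\mathcal E_z=\sum_{M\subset I}x_M\,\mathcal E_z\int e_z\,dc^-_{I\setminus M}(\nu_1).\tag{3.1}$$
For $H$ with integrable, compactly supported $\widehat H$, define
$$T_\lambda H=\int\widehat H(u)\,\mathcal E_{\lambda+iu}\,du.$$
Say that a real $H\in L^1(\mathbb R^d)$ has *type $J$* if the measure $v_h^{-1}H(x)dx$ is $J$-spread and the spectrum of $H$ lies in $\{u:\operatorname{dist}(u_j,G_j)\le1\text{ for all }j\}$. For a signed measure $c$ on $\mathbb R^d_+$ put
$$H[c](x)=\int H(x+y)e^{-|y|}c(dy).$$
This multiplies $\widehat H(u)$ by $\int e_{\mathbf 1+iu}\,dc$. If $H$ has type $J$ and $e^{-|y|}c$ is $J'$-spread, then $H[c]$ has type $J\cup J'$.

**Lemma 3.1.** *Let $j\in[d]$, $\lambda\in\prod_k[1,1/h_k]$ and $h_*=\min_kh_k$.*

1. *If $H$ has type $[d]$, then $N_j(T_\lambda H)\preceq1/\lambda_j$ and $\|H\|_\infty\preceq h_*$.*
2. *If $H$ has type $J$ and $I\cup J\cup\{j\}=[d]$, then $N_j(A^IT_{\mathbf 1}H)\preceq1$.*
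3. *$N_j(h_*\mathcal E_\lambda)\lesssim1/\lambda_j$.*

*Proof.* **Step 1.** Let $H$ have type $J$, and suppose that $j\in J$ or $\lambda=\mathbf 1$. Put
$$\mathsf m(u)=\prod_k\min\{1,(2-\operatorname{dist}(u_k,G_k)/\lambda_k)_+\},\qquad\kappa(x)=\frac1{(2\pi)^d}\int\frac{\mathsf m(u)e^{-i\langle u,x\rangle}}{\varphi_{\nu_1}(\lambda+iu)}\,du.$$
The function $\mathsf m$ equals one on the spectrum of $H$ and vanishes outside $G(\lambda)$. In particular $T_\lambda H=e_\lambda\cdot(\kappa*H)$. We have $|\partial_j\mathsf m|\le1/\lambda_j$ and $|\partial_j\psi_{\nu_1}(\lambda+iu)|\le L/\lambda_j$. With $w(y)=1+\lambda_j^2y_j^2$ and $D=D_{\nu_1}(h)$, Plancherel's identity and Lemma 2.3 give $\int w\kappa^2\preceq D/v_h$.

Let $\gamma_H=v_h^{-1}|H|\,dx$. Let $\Xi$ be a fixed Schwartz function with $\int\Xi(x)e^{iux}dx=1$ for $|u|\le2$. Convolution with $v_h^{-1}\prod_k\Xi(x_k/h_k)$ reproduces $H$. Hence
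$$|H|\le\gamma_H*\Omega,\tag{3.2}$$
where $\Omega$ is a series of indicators of $h$-cells with nonnegative coefficients of bounded sum.

Our assumption on $j$ and $\lambda$ implies $w^{-1}*|H|\preceq v_h/\lambda_j$, since $1/\lambda_j\ge h_j$. By the Cauchy–Schwarz inequality,
$$(\kappa*H)^2\le(w^{-1}*|H|)\cdot\big((w\kappa^2)*|H|\big)\preceq\frac D{\lambda_j}\,\eta*\gamma_H*\Omega\tag{3.3}$$
for a probability measure $\eta$. Every $h$-cell has $\gamma_H$-mass $\preceq1/\lambda_j$. Thus (3.3) and Lemmas 2.4 and 2.5 yield
$$\|\kappa*H\|_\infty\preceq\frac{n\delta}{\lambda_j},\qquad\int(\kappa*H)^2\,d(\gamma*P_\nu)\preceq\frac{n\delta^2}{\lambda_j}\tag{3.4}$$
for all $\nu\in K$ and all $([d]\setminus J)$-spread $\gamma\ge0$. For the second bound, Lemma 2.4 is applied to $\check\eta*\check\gamma_H*\gamma$.

**Step 2.** We prove 1. On $\mathbb R_+^d$ we have $e^{|x|/2}e_\lambda^2\le e_\lambda$. Furthermore
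$$e_\lambda\cdot\big((y_j\nu')*P_\nu\big)\le\lambda_j^{-1}\gamma*P_\nu,\qquad\gamma=\lambda_jy_je_\lambda\nu',\qquad\|\gamma\|\le L.$$
So (3.4) gives the bound on $N_j$. The bound on $\|H\|_\infty$ follows from (3.2).

**Step 3.** We prove 2. By (3.1), $A^IT_{\mathbf 1}H=\sum_{M\subset I}x_MT_{\mathbf 1}\big(H[c^-_{I\setminus M}(\nu_1)]\big)$. It therefore suffices to show $N_j(x_IT_{\mathbf 1}H)\preceq1$ under the hypothesis of 2. The supremum is controlled by (3.4). Next, $x_I^2e^{-3|x|/2}\lesssim x_Ie^{-|x|}$, and (2.2) gives
$$x_Ie^{-|x|}\big((y_j\nu')*P_\nu\big)\le\gamma*P_\nu,\qquad\gamma=\sum_{M\subset I}\big(e^{-|y|}y_jy_{I\setminus M}\nu'\big)*\big(e^{-|y|}c_M^+(\nu)\big).$$
This $\gamma$ is $(I\cup\{j\})$-spread, so (3.4) applies again.

**Step 4.** We prove 3. By (2.1) and Lemma 2.5,
$$\|\mathcal E_\lambda\|_j^2\le\frac L{\lambda_j}\sup_{\nu\in K}\frac{\varphi_\nu(\lambda)}{\varphi_{\nu_1}(\lambda)^2}\lesssim\frac{h_*^{1-\rho}}{\lambda_j},\qquad\mathcal E_\lambda(x)\lesssim h_*^{1-\rho}e^{-|x|}.$$
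Now use $\delta\le h_*\le1/\lambda_j$ and $\rho\ge2$. $\square$

**Proposition 3.2.** *Let $\nu_0\in K$ and $\emptyset\ne S\subset[d]$, and suppose $h_j=1$ for $j\notin S$. Let $F$ have type $\emptyset$, and put*
$$\Delta=\int y_Se^{-|y|}F(y)\,(\nu_1-\nu_0)(dy).$$
*Then there are admissible $g^0,g^1$ with*
$$A_{\nu_0}g^0+A_{\nu_1}g^1=\Delta\,\mathcal E_{\mathbf 1}\qquad\text{on }\mathbb R_+^d.$$

*Proof.* Write $f\sim f'$ if $f-f'=A_{\nu_1}g$ for an admissible $g$. Every function constructed below is a finite sum of terms $x_I\int e_z(x)\,m(dz)$, where $\Re z_j\ge1$, $|z_j|\le4/h_j$ and, by (2.3) and (2.4), $\|m\|\le n^C$. So the gradient condition always holds, and only the norms $N_j$ have to be checked.

**Step 1.** Choose $k\in S$, and put $I=S\setminus\{k\}$, $\mu=\nu_1-\nu_0$ and $g=A^IT_{\mathbf 1}F$. Since $F$ has type $[d]\setminus S$, Lemma 3.1(2) gives $N_k(g)\preceq1$. Let $g^0$ have $k$-th component $g$ and all other components zero. We must show $A_{\nu_0}^kg\sim\Delta\mathcal E_{\mathbf 1}$.

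Differentiating $\mathcal E_z(x+y)=e_z(y)\mathcal E_z(x)$ in $z$ gives
$$(A^I\mathcal E_z)(x+y)=\sum_{M\subset I}y_{I\setminus M}\,e_z(y)\,(A^M\mathcal E_z)(x).$$
Therefore
$$A^k_{\nu_0}g-A^kg=\int y_k\,g(\cdot+y)\,\mu(dy)=\sum_{M\subset I}A^MT_{\mathbf 1}H_M,\qquad H_M=F[y_{S\setminus M}\,\mu].$$
The function $H_M$ has type $[d]\setminus M$. If $j\in M$, the corresponding term is $A^j(A^{M\setminus\{j\}}T_{\mathbf 1}H_M)$, which is $\sim0$ by Lemma 3.1(2). Thus
$$A^k_{\nu_0}g\sim T_{\mathbf 1}H,\qquad H=H_\emptyset.$$
Here $H$ has type $[d]$ and $H(0)=\Delta$. In particular $|\Delta|\preceq h_*$.

**Step 2.** Put $\lambda^*=(1/h_j)_j$ and $\lambda^{j,s}=(1/h_1,\dots,1/h_{j-1},s,1,\dots,1)$. From $A^j\mathcal E_z=-\partial_{z_j}\mathcal E_z$ we obtain
$$T_{\mathbf 1}H-T_{\lambda^*}H=\sum_jA^j\int_1^{1/h_j}T_{\lambda^{j,s}}H\,ds,\qquad\Delta(\mathcal E_{\mathbf 1}-\mathcal E_{\lambda^*})=\sum_jA^j\int_1^{1/h_j}\Delta\,\mathcal E_{\lambda^{j,s}}\,ds.$$
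By Lemma 3.1(1) and (3), both integrands have $N_j$-norm $\preceq1/s$. Hence $T_{\mathbf 1}H\sim T_{\lambda^*}H$ and $\Delta\mathcal E_{\mathbf 1}\sim\Delta\mathcal E_{\lambda^*}$.

**Step 3.** Moving from $\lambda^*$ to $\lambda^*+iu$ along a segment gives
$$T_{\lambda^*}H-\Delta\mathcal E_{\lambda^*}=\sum_jA^j\widetilde g_j,\qquad\widetilde g_j=\int_0^1T_{\lambda^*}\big[(\partial_jH)(s\,\cdot)\big]\,ds.$$
For $f$ with integrable $\widehat f$ and spectrum in $\prod_j[-2/h_j,2/h_j]$, comparison of Fourier multipliers shows that
$$T_{\lambda^*}f=\mathcal E_{\lambda^*}\cdot e^{\mathcal L}f,\qquad\mathcal Lf=\int\big(f-f(\cdot+y)\big)e_{\lambda^*}(y)\,\nu_1(dy).$$
Bernstein's inequality $\|\partial_jf\|_\infty\le(2/h_j)\|f\|_\infty$ and (2.1) give $\|\mathcal Lf\|_\infty\le2dL\|f\|_\infty$. Also, $\mathcal L$ does not enlarge the spectrum. Consequently
$$|\widetilde g_j|\lesssim\|\partial_jH\|_\infty\,\mathcal E_{\lambda^*}\preceq(h_*/h_j)\,\mathcal E_{\lambda^*}.$$
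By Lemma 3.1(3), $N_j(\widetilde g_j)\preceq1$. So $T_{\lambda^*}H\sim\Delta\mathcal E_{\lambda^*}$, which completes the proof. $\square$

### 3.2 Estimating the tail integrals

Put
$$\chi(x)=\frac32\int_{-1}^1(1-|u|)^2e^{-iux}du=\frac{6(x-\sin x)}{x^3},\qquad W(x)=e^{-|x|}\prod_j\chi(x_j).$$
The function $\chi$ is positive and integrable, and $\chi(0)=1$. For $t\in[1/L,L]^d$ consider the linear functional
$$\vartheta_t(\nu)=\int\Big(\prod_j1_{\{x_j<t_j\}}-W(x)\Big)\nu(dx).$$
It is bounded on $\mathcal M$, uniformly in $t$.

**Lemma 3.3.** *There is a constant $C_1$ with the following property. Let $K$ be narrow, $\nu_0,\nu_1\in K$ and $\vartheta_t(\nu_1)-\vartheta_t(\nu_0)\ge\varepsilon\ge\ell^{C_1}\delta$. Then there are admissible $g^0,g^1$ with*
$$A_{\nu_0}g^0(x)+A_{\nu_1}g^1(x)\ge\ell^{-C_1}\varepsilon\,e^{-|x|},\qquad x\in\mathbb R_+^d.$$

*Proof.* **Step 1.** Put $\phi_j(x)=x^{-1}\big(e^x\chi(x)^{-1}1_{\{x<t_j\}}-1\big)1_{\{x>0\}}$. Its total variation and its $L^2$-norm are $\lesssim1$. For $x\ge0$ we have $1_{\{x<t_j\}}=e^{-x}\chi(x)(1+x\phi_j(x))$. Hence
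$$\vartheta_t(\nu)=\sum_{\emptyset\ne S\subset[d]}\int x_SW(x)\prod_{j\in S}\phi_j(x_j)\,\nu(dx).\tag{3.5}$$

Let $0<s<1$, and let $\mathcal I\subset[1/(2s),\infty)$ be an interval, possibly unbounded. The part of $\phi_j$ with frequencies in $\pm\mathcal I$ is the convolution of the measure $d\phi_j$ with
$$x\mapsto\frac1\pi\int_{\mathcal I}\frac{\sin ux}u\,du,\qquad\text{whose modulus is }\lesssim\min\Big\{s|\mathcal I|,\ \frac1{1+|x|/s}\Big\}.\tag{3.6}$$
Put $\omega_{j,s}(x)=\int(1+|x-y|/s)^{-1}|d\phi_j|(y)$ for $s<1$, and $\omega_{j,1}=1$. For $\delta\le s\le1$, $j\in S$ and $\nu\in\mathcal M$,
$$\omega_{j,s}\lesssim1,\qquad\int\chi\,\omega_{j,s}\,dx\preceq s,\qquad\int\omega_{j,s}(x_j)\,x_SW(x)\,\nu(dx)\preceq s.\tag{3.7}$$
The last bound holds because the $j$-th marginal of $x_SW\nu$ has a density $\lesssim e^{-x}$.

**Step 2.** Let $\phi_{j,1}$ be the part of $\phi_j$ with frequencies $|u|\le1$. For $s=\frac12,\frac14,\dots,\delta$, let $\phi_{j,s}$ be the part with $1/(2s)<|u|\le1/s$. Then $|\phi_{j,s}|\lesssim\omega_{j,s}$, and $|\phi_j-\sum_s\phi_{j,s}|\lesssim\omega_{j,\delta}$ almost everywhere. By (3.7), replacing the $\phi_j$ in (3.5) by $\sum_s\phi_{j,s}$, one at a time, costs $\preceq\delta$.

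Expand the products. This gives $\preceq1$ terms, indexed by $S$ and by $h\in\mathcal H$ with $h_j=1$ for $j\notin S$. For such a term, take the sets $\mathcal N_j$ that belong to $\nu_1$ and $h$. Let $\widetilde\phi_j$ be $\phi_{j,h_j}$ with the frequencies in $\mathcal N_j$ removed. By (3.6) and Lemma 2.3(1),
$$|\phi_{j,h_j}-\widetilde\phi_j|\preceq1/R_j,\qquad|\widetilde\phi_j|\preceq\omega_{j,h_j}.$$
Replace the $\phi_{j,h_j}$ by the $\widetilde\phi_j$, one at a time. The $j$-th replacement costs $\preceq h_{j+1}/R_j=\delta$. Indeed, if $j+1\in S$ (cyclically), we apply (3.7) to that coordinate, and otherwise $h_{j+1}=1$.

We conclude that for $\nu\in\{\nu_0,\nu_1\}$,
$$\Big|\vartheta_t(\nu)-\sum_{S,h}\int x_Se^{-|x|}F_{S,h}\,d\nu\Big|\preceq\delta,\qquad F_{S,h}(x)=\prod_{j\in[d]}\chi(x_j)\prod_{j\in S}\widetilde\phi_j(x_j).$$
By (3.7), $\|F_{S,h}\|_1\preceq v_h$. The spectrum of $\chi$ is $[-1,1]$, so $F_{S,h}$ has type $\emptyset$. If $C_1$ is large, the quantity $\Delta$ of Proposition 3.2 is at least $\ell^{-C_1}\varepsilon$ for one pair $(S,h)$. Since $\mathcal E_{\mathbf 1}(x)\ge e^{-|x|}$, that proposition gives the claim. $\square$

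The functions $g^0,g^1$ depend on the pair $(\nu_0,\nu_1)$. We avoid a union bound over all pairs by choosing a new pair before each observation.

**Proposition 3.4.** *There is a constant $C_2$ with the following property. Let $\varepsilon=\ell^{C_2}\delta$ and $n/\ell^3\le m\le n$. Let $K_0,K_1$ be convex subsets of a narrow set $K$ with $\inf_{K_1}\vartheta_t-\sup_{K_0}\vartheta_t\ge\varepsilon$. Then there is a test between $K_0$ and $K_1$, based on $Z_1,\dots,Z_m$, whose error probability is at most $1/4$ for every $\nu\in K_0\cup K_1$.*

*Proof.* We may assume that both sets are nonempty.

**Step 1.** We discretize. On $\mathcal Y=[d]\times\mathbb R_+^d$ define
$$\beta_\nu(\{j\}\times dy)=y_je^{-|y|/2}\nu(dy),\qquad\xi_{g,x}(j,y)=e^{|y|/2}g_j(x+y).$$
Then $\|\beta_\nu\|\le2dL$ and
$$A_{\nu'}g(x)-A_\nu g(x)=\int\xi_{g,x}\,d(\beta_\nu-\beta_{\nu'}).\tag{3.8}$$
There is a number $B_n=\ell^Cn\delta$ such that all $g$ from Lemma 3.3 satisfy $|\xi_{g,x}(j,y)|\le B_ne^{-|y|/4}$. These functions are also $n^C$-Lipschitz in $(x,y)$.

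We can therefore partition $\mathcal Y$ into $N\le n^C$ Borel sets, and $\mathbb R^d_+$ into countably many cubes, so that each of them oscillates by at most $1/n$ on each product of a cube and a set. Let $\bar\xi_{g,x}\in\mathbb R^N$ be the vector of values at fixed representatives of the $N$ sets and of the cube containing $x$. Let $\bar\beta_\nu\in\mathbb R_+^N$ be the vector of $\beta_\nu$-masses of the $N$ sets.

The closure $\mathcal B_k$ of $\{\bar\beta_\nu:\nu\in K_k\}$ is compact and convex. On it, $\operatorname{Ent}(\beta)=\sum_r(\beta_r\log\beta_r-\beta_r)$ is $O(\ell)$.

**Step 2.** We define the test. For $i=1,\dots,m$ and $k=0,1$, let $\beta_{k,i}$ maximize
$$B_n^{-1}\Big\langle\beta,\sum_{i'<i}\bar\xi_{k,i'}\Big\rangle-\operatorname{Ent}(\beta)$$
over $\mathcal B_k$. Choose $\nu_{k,i}\in K_k$ with $|\bar\beta_{\nu_{k,i}}-\beta_{k,i}|\le1/n$. Let $g^{0,i},g^{1,i}$ be given by Lemma 3.3 for the pair $(\nu_{0,i},\nu_{1,i})$. Then observe $Z_i$ and put $\bar\xi_{k,i}=\bar\xi_{g^{k,i},Z_i}$.

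The choices depend only on the cubes containing the earlier observations. So there are countably many of them, and everything is measurable. Put
$$V_k=\sum_{i=1}^mA_{\nu_{k,i}}g^{k,i}(Z_i),$$
and decide for the index $k$ with the smaller $V_k$. By Lemma 3.3,
$$V_0+V_1\ge\ell^{-C_1}\varepsilon\sum_{i=1}^me^{-|Z_i|}.\tag{3.9}$$

**Step 3.** Let $\nu\in K_k$ be the true measure. Apply Lemma A.2 with $\zeta_i=\bar\xi_{k,i}/B_n$ and $\beta=\bar\beta_\nu$. Undoing the roundings and using (3.8), we get
$$V_k\le\sum_iA_\nu g^{k,i}(Z_i)+C\ell B_n+\frac2{B_n}\sum_i\int\xi_{g^{k,i},Z_i}^2\,d\beta_{\nu_{k,i}}.$$
Given the past, each integral in the last sum has mean at most $\sum_j\|g_j^{k,i}\|_j^2\preceq n\delta^2$.

The first sum is a martingale. Its increments have conditional variance $\preceq n\delta^2$, because (2.2) and the Cauchy–Schwarz inequality give
$$\int x_j^2g_j^2\,dP_\nu=\int x_jg_j^2\,d\big((y_j\nu)*P_\nu\big)\le2\|g_j\|_j^2,\qquad\mathbb E_\nu\Big(\int y_jg_j(Z_1+y)\,\nu(dy)\Big)^2\le2L\|g_j\|_j^2.$$
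Hence $\mathbb E_\nu(V_k)_+\preceq n\delta$, with constants that do not depend on $C_2$.

Since $\mathbb E_\nu e^{-|Z_1|}\ge c$, the sum in (3.9) exceeds $cm/2$ with probability at least $7/8$. On this event an error of the test implies $V_k\ge\frac c4\ell^{C_2-C_1-3}n\delta$. By Markov's inequality this has probability at most $1/8$ if $C_2$ is large. $\square$

**Theorem 3.5.** *There are estimators $\widehat U,\widehat U_1,\dots,\widehat U_d$, based on $Z_1,\dots,Z_n$, such that*
$$\sup_{\nu\in\mathcal M}\mathbb E_\nu\sup_{t\in[1/L,L]^d}\Big(|\widehat U(t)-U(t)|+\sum_j|\widehat U_j(t_j)-U_j(t_j)|\Big)\preceq n^{-1/\rho}.$$

*Proof.* **Step 1.** We find a narrow set that contains $\nu$. Let $\widehat\varphi(z)$ be the mean of $e_z(Z_i)$ over the first half of the sample, and put
$$K=\big\{\nu'\in\mathcal M:\big|\psi_{\nu'}(\lambda)-\lfloor-\log\widehat\varphi(\lambda)\rfloor\big|\le2\text{ for all }\lambda\in\mathbb L\big\}.$$
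This set is narrow and takes countably many values. By Lemma 2.5(3), $n\varphi_\nu(\lambda)\gtrsim1/\delta$ on $\mathbb L$. The Chernoff bound shows that $\widehat\varphi/\varphi_\nu\in[1/2,2]$ on $\mathbb L$, and hence $\nu\in K$, except with probability at most $2|\mathbb L|e^{-c/\delta}$.

**Step 2.** We estimate $\vartheta_t$, conditionally on $K$. Let $\mathbb T$ be a $\delta$-net of $[1/L,L]$ with $O(1/\delta)$ points, and let $C_3$ be a bound for $|\vartheta_t|$. For $t\in\mathbb T^d$ and integers $|r|\le C_3/\varepsilon+1$, test
$$K_0=K\cap\{\vartheta_t\le r\varepsilon\}\qquad\text{against}\qquad K_1=K\cap\{\vartheta_t\ge(r+1)\varepsilon\}.$$
To do so, apply Proposition 3.4 to $\lceil\ell^2\rceil$ disjoint batches of the second half of the sample and take a majority vote. By Hoeffding's inequality, each vote with $\nu\in K_0\cup K_1$ is wrong with probability at most $e^{-\ell^2/8}$. There are at most $n^C$ votes.

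Let $\widehat\vartheta_t=r\varepsilon$ for the smallest $r$ whose vote is for $K_0$, and let $\widehat\vartheta_t=0$ if there is none. If $\nu\in K$ and no vote is wrong, then $|\widehat\vartheta_t-\vartheta_t(\nu)|\le\varepsilon$. The estimates are bounded, so $\mathbb E_\nu\max_{t\in\mathbb T^d}|\widehat\vartheta_t-\vartheta_t(\nu)|\preceq\delta$.

**Step 3.** We have $\nu(x_j\ge t_j\text{ for some }j)=\int(1-W)\,d\nu-\vartheta_t(\nu)$. Since $\widehat\chi$ is a symmetric probability density,
$$\int(1-W)\,d\nu=-\int_{[-1,1]^d}\log|\varphi_\nu(\mathbf 1+iu)|\prod_j\widehat\chi(u_j)\,du.$$
On this range $|\varphi_\nu|\ge c$. Replacing $|\varphi_\nu|$ by $|\widehat\varphi|\vee c$ gives an estimator with mean absolute error $O(n^{-1/2})$.

Now apply the whole construction to the data with the coordinates outside $J$ set to zero, for each nonempty $J\subset[d]$. This estimates
$$\Theta_J(t)=\nu(x_j\ge t_j\text{ for some }j\in J)$$
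on $\mathbb T^d$ with expected maximal error $\preceq\delta$. We have $U_j=\Theta_{\{j\}}$ and, by inclusion and exclusion, $U=\sum_{J\ne\emptyset}(-1)^{|J|+1}\Theta_J$. Finally,
$$|U(t)-U(t')|\le\sum_j|U_j(t_j)-U_j(t_j')|\le L^2|t-t'|\qquad\text{on }[1/L,L]^d.\tag{3.10}$$
So we may extend the estimators from the net by taking a nearest point. $\square$

### 3.3 Inverting the margins

No lower bound on the marginal densities is needed for the inversion. Let $\widehat t_j(u_j)$ be the smallest minimizer of $|\widehat U_j-u_j|$ over $\mathbb T$, and put
$$\widehat{\mathfrak C}_n(u)=\widehat U\big(\widehat t_1(u_1),\dots,\widehat t_d(u_d)\big).$$

**Theorem 3.6.** *Let $d\ge2$ and $\alpha>0$, and let $\rho$ be given by (1.2). For large $n$,*
$$\sup_{\nu\in\mathcal M_{a,b}}\mathbb E_\nu\sup_{u\in[a,b]^d}|\widehat{\mathfrak C}_n(u)-\mathfrak C(u)|\le(\log n)^C\,n^{-1/\rho}.$$

*Proof.* Let $\eta$ be the random supremum in Theorem 3.5, and let $u\in[a,b]^d$. By Assumption 2.1(2) and continuity, there are $t_j\in[1/L,L]$ with $U_j(t_j)=u_j$. Comparing $\widehat t_j$ with a point of $\mathbb T$ nearest to $t_j$ gives $|U_j(\widehat t_j)-u_j|\le2\eta+L^2\delta$. By (1.1) and the first inequality in (3.10),
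$$|\widehat{\mathfrak C}_n(u)-\mathfrak C(u)|\le\eta+|U(\widehat t)-U(t)|\le\eta+d(2\eta+L^2\delta).\qquad\square$$

## 4 The lower bound

The rate cannot be improved even at a single point and with known margins.

**Theorem 4.1.** *Let $d\ge2$, $\alpha>0$ and $u\in[a,b]^d$. For large $n$, every estimator $\widehat{\mathfrak C}$ satisfies*
$$\sup_{\nu\in\mathcal G}\mathbb E_\nu|\widehat{\mathfrak C}(u)-\mathfrak C(u)|\ge c\,n^{-1/\rho}.$$

*Proof.* **Step 1.** We construct two hypotheses. Define $t$ by $U_j(t_j)=u_j$ for the Gamma margins. Put $r=\frac12\min\{1,t_1,\dots,t_d\}$, and let $0<h\le r/3$ and $0<\epsilon\le1$. In this section $h$ is a scalar.

Fix an integer $m_0>\alpha$ and a smooth function $w$ supported in $[-1,1]$, with $|w|\le1$, $\int_0^1w>0$ and $\int x^kw(x)\,dx=0$ for $0\le k<m_0$. The $m_0$-th derivative of a suitable bump function has these properties. Put
$$\gamma=c_0\big(1_{t+[-r,r]^d}+h^{1-d}1_{t+[-2h,2h]^d}\big)dx,\qquad\mu=c_0\,\epsilon\,h^{1-d}\prod_jw\Big(\frac{x_j-t_j}h\Big)dx.$$
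Then $\gamma+\mu\ge0$. The marginals of $\mu$ vanish because $d\ge2$. The marginal densities $\gamma_j$ of $\gamma$ are at most $Cc_0$ and are supported in $[t_j/2,3t_j/2]$. Choose $c_0$, independently of $h$, so that
$$\gamma_j(x)\le\alpha(e^{-x}-e^{-2x})/x.$$

Let $\nu_0$ be the sum of $\gamma$ and of the measures $(\alpha e^{-x}/x-\gamma_j(x))\,dx$ on the $j$-th axes. Let $\nu_1=\nu_0+\mu$. Both measures belong to $\mathcal G$. Their Lévy copulas differ at $u$ by $c_0\epsilon h(\int_0^1w)^d$.

**Step 2.** We reduce to a single jump. Let $f(x)\propto x^{\alpha-1}e^{-2x}$ be the Gamma density, and let $\Gamma=f^{\otimes d}$. Under either hypothesis, $Z_1$ is the sum of three independent terms:

- a vector with density $\Gamma$;
- a compound Poisson vector with Lévy measure $\gamma$ or $\gamma+\mu$;
- a vector whose law is the same under both hypotheses.

The number $N$ of jumps in the second term is Poisson with mean $\|\gamma\|\asymp1$ in both cases. Condition on $N$ and exchange the jumps one at a time. The Hellinger distance $d_H$ is a metric, it decreases under convolution, and its square is jointly convex. Hence
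$$d_H^2(P_{\nu_0},P_{\nu_1})\le\mathbb EN^2\cdot d_H^2\Big(\frac{\Gamma*\gamma}{\|\gamma\|},\frac{\Gamma*(\gamma+\mu)}{\|\gamma\|}\Big)\lesssim\int\frac{(\Gamma*\mu)^2}{\Gamma*\gamma}\,dx.$$

**Step 3.** Put $f_1=f*(h^{-1}w(\cdot/h))$, $f_2=f*(h^{-1}1_{[-2h,2h]})$ and $f_3=f*1_{[-r,r]}$. Keeping only one of the two parts of $\gamma$ in the denominator, we find
$$\int\frac{(\Gamma*\mu)^2}{\Gamma*\gamma}\,dx\lesssim\epsilon^2\min\Big\{h\Big(\int\frac{f_1^2}{f_2}\Big)^d,\ h^2\Big(\int\frac{f_1^2}{f_3}\Big)^d\Big\}.$$
The function $f_1$ vanishes on $(-\infty,-h]$. On $[-h,3h]$ we have $|f_1|\lesssim h^{\alpha-1}\lesssim f_2$. For $x\ge3h$ we have $f_2(x)\gtrsim f(x)$, while Taylor's formula and the vanishing moments give
$$|f_1(x)|\lesssim h^{m_0}(1+x^{-m_0})f(x).$$
Finally, $f_3\gtrsim1$ on $[-h,1]$ and $f_3\gtrsim f$ on $[1,\infty)$. As $m_0>\alpha$, these bounds imply
$$\int\frac{f_1^2}{f_2}\lesssim h^\alpha,\qquad\int\frac{f_1^2}{f_3}\lesssim h^{2\alpha-1}.\tag{4.1}$$
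Thus $d_H^2(P_{\nu_0},P_{\nu_1})\lesssim\epsilon^2\min\{h^{1+d\alpha},h^{2+d(2\alpha-1)}\}$.

If $\rho>2$, take $\epsilon=1$ and $h=cn^{-1/\rho}$. If $\rho=2$, take $h=r/3$ and $\epsilon=cn^{-1/2}$. For small $c$, the laws of the two samples are then at total variation distance at most $1/2$. The two copula values differ by a constant multiple of $n^{-1/\rho}$. Le Cam's two-point argument [16, Chapter 2] proves the theorem. $\square$

Theorems 3.6 and 4.1 together give (1.3).

## 5 The case of unequal activities

We now replace $\alpha$ by a number $\alpha_j>0$ in the $j$-th margin, both in Assumptions 2.1 and in the definition of $\mathcal G$. This separates the two obstructions to the parametric rate. Write $\bar\alpha=\sum_j\alpha_j$.

**Theorem 5.1.**

1. *If $\max_j\alpha_j\le1/2$, then Theorems 3.5 and 3.6 hold with $\rho=\max\{2,1+\bar\alpha\}$.*
2. *For arbitrary $\alpha_j$, Theorem 4.1 holds with $\rho=\max\{2,\,1+\bar\alpha,\,1+2\max_j\alpha_j\}$.*

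*In particular, the Lévy copula can be estimated at the rate $n^{-1/2}$, up to logarithms and uniformly over the class, if and only if*
$$\max_j\alpha_j\le\frac12\qquad\text{and}\qquad\sum_j\alpha_j\le1.$$

*Proof.* 1. Define $\delta$ with the new $\rho$. The class is convex, is preserved when coordinates are set to zero, and is contained in the class $\mathcal M$ with $\alpha=1/2$. Section 3 depends on the values of $\rho$, $D_\nu$ and $Q_\nu$ only through $\rho\ge2$ and Lemmas 2.3–2.5. So it suffices to verify these lemmas.

For $\alpha=1/2$ we have $q=p_1=1$ and $p_2=0$. Thus Lemma 2.3 holds with $D_\nu(h)=e^{2\Lambda}$. The bound (2.3) improves to
$$e^{\sum_kk\Lambda_k}\lesssim\prod_jh_j^{-\alpha_j}.$$
Choose weights $q_j\in(0,1/2]$ with sum one, such that $q_j\ge\alpha_j$ for all $j$ if $\bar\alpha\le1$, and $q_j\le\alpha_j$ for all $j$ otherwise. This is possible since $d\ge2$. Redefine
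$$Q_\nu(h)=e^{-\Lambda_1}\prod_jh_j^{q_j},$$
which is again $\gtrsim\delta^{1+\bar\alpha}\gtrsim1/n$. The power of $\langle x\rangle_j$ in (2.6) is now $-1\le-2q_j$. Hölder's inequality with the exponents $1/q_j$ therefore proves Lemma 2.4 for this $Q_\nu$.

As $2\Lambda-\Lambda_1\le\sum_kk\Lambda_k$, we obtain
$$D_\nu Q_\nu\lesssim\prod_jh_j^{q_j-\alpha_j}\le\delta^{-(\bar\alpha-1)_+}\lesssim n\delta^2,\qquad D_\nu^{1/2}\lesssim\delta^{-\bar\alpha}\lesssim n\delta.$$
The rest of the proof of Lemma 2.5 holds with $\bar\alpha$ in place of $d\alpha$.

2. Take $m_0>\max_j\alpha_j$, and apply (4.1) in each coordinate with its own $\alpha_j$. The hypotheses of Theorem 4.1 then satisfy $d_H^2\lesssim\epsilon^2h^{1+\bar\alpha}$, which gives the exponents $2$ and $1+\bar\alpha$.

For the third exponent, let $\alpha_1$ be the largest activity, and use instead
$$\mu=c_0\,w\Big(\frac{x_1-t_1}h\Big)\prod_{j\ge2}w\Big(\frac{3(x_j-t_j)}r\Big)dx.$$
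The margins are again unchanged, and the copula values differ by a constant multiple of $h$. Apply the second bound in (4.1) with bandwidth $h$ in the first coordinate and $r/3$ in the others. This gives $d_H^2\lesssim h^2\cdot h^{2\alpha_1-1}$, and we take $h=cn^{-1/(1+2\alpha_1)}$. $\square$

If the activities differ and one of them exceeds $1/2$, Theorem 3.6 still applies with $\alpha=\max_j\alpha_j$. We do not determine the exact exponent in that case.

## Appendix

The following special case of Finner's generalized Hölder inequality [8] was used in Lemma 2.4.

**Lemma A.1.** *Let $f_1,\dots,f_d$ be nonnegative functions of finitely many independent random elements, each of which enters at most two of the functions. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$.*

The regret bound used in Proposition 3.4 is of a standard kind, cf. [5]. We include the proof for unnormalized weights.

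**Lemma A.2.** *Let $\mathcal B\subset\mathbb R^N_+$ be compact, convex and nonempty, and let $\zeta_1,\dots,\zeta_m\in[-1,1]^N$. Let $\beta_i$ maximize $\langle\beta,\zeta_1+\dots+\zeta_{i-1}\rangle-\operatorname{Ent}(\beta)$ over $\mathcal B$. Then, with squares taken coordinatewise, every $\beta\in\mathcal B$ satisfies*
$$\sum_{i=1}^m\langle\beta-\beta_i,\zeta_i\rangle\le2\max_{\mathcal B}|\operatorname{Ent}|+\sum_{i=1}^m\langle\beta_i,\zeta_i^2\rangle.$$

*Proof.* Put $\Psi(s)=\max_{\beta\in\mathcal B}(\langle\beta,s\rangle-\operatorname{Ent}(\beta))$. Let $\beta^*$ be the maximizer, and let $\beta\in\mathcal B$. The derivative of the objective at $\beta^*$ in the direction $\beta-\beta^*$ is nonpositive. This forces $\beta_r=0$ whenever $\beta_r^*=0$. On the remaining coordinates it gives $\langle\beta-\beta^*,s-\log\beta^*\rangle\le0$, that is,
$$\langle\beta,s\rangle-\operatorname{Ent}(\beta)\le\Psi(s)-\sum_r\Big(\beta_r\log\frac{\beta_r}{\beta_r^*}-\beta_r+\beta_r^*\Big).$$
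Add $\langle\beta,\zeta\rangle$, and maximize the right-hand side over each $\beta_r\ge0$. For $\zeta\in[-1,1]^N$ we obtain
$$\Psi(s+\zeta)\le\Psi(s)+\sum_r\beta^*_r(e^{\zeta_r}-1)\le\Psi(s)+\langle\beta^*,\zeta+\zeta^2\rangle.$$
Summing over the $m$ steps gives
$$\Big\langle\beta,\sum_i\zeta_i\Big\rangle-\operatorname{Ent}(\beta)\le\Psi(0)+\sum_i\langle\beta_i,\zeta_i+\zeta_i^2\rangle,$$
and the claim follows. $\square$
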